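# The Price of Non-Convergence in No-Regret Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A no-regret learner can cycle forever and gain nothing by it. Bowling (2005) proposed that a learner should fail to converge only when it is beating every static strategy, a criterion he called negative non-convergence regret (NNR). In this paper we determine how much negative regret can be demanded in return for movement, against arbitrary opponents. We first characterize, within a factor of three, the minimax value of regret plus *any* convex penalty on the learner's trajectory. It is governed by the cost of tracking a martingale. We then find the exchange rate between movement and regret. With $N$ actions and $T$ rounds, a learner can keep the optimal $O(\sqrt{T\ln N})$ regret bound and lower it by order $\sqrt{T/\ln N}\cdot\delta^2/\ln\ln(32/\delta)$ for every move of size $\delta$, however slowly the move is made. Both factors are optimal, including the iterated logarithm. Finally, we introduce GIGA-SM, an efficient gradient algorithm that attains the same function of $\delta$ in Euclidean geometry.

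## 1 Introduction

Multiagent learning algorithms are commonly judged by two criteria. Regret asks whether the learner earns as much as the best static strategy. Convergence asks whether its strategy settles down. The two are usually guaranteed in very different ways. A regret bound belongs to a single learner and holds whatever the others do. A convergence theorem typically concerns a group of learners, running prescribed algorithms in a restricted class of games.

Bowling (2005) suggested a way to make convergence an individual guarantee as well. His algorithm, GIGA-WoLF, cycled in some experiments, but in those experiments it earned more than any static strategy. He proposed making this a requirement, so that negative regret is the only acceptable excuse for not converging. Opponents can always force a no-regret learner to move. The question is whether they can be made to pay for it, and how much.

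We answer this question by showing that the strategies of a no-regret learner can be made as stable as a martingale, and no more stable, with any excess movement paid for in negative regret. For example, with $N\ge2$ actions, rewards in $[-1,1]$, and any $\gamma>0$, there is an algorithm whose regret on every reward sequence satisfies

$$
\mathcal R_T\le(\sqrt2+\gamma)\sqrt{T\ln N}-\frac{\gamma}{9000}\sqrt{\frac{T}{\ln N}}\;\max_{t_0<\dots<t_n}\sum_{i=1}^n\varphi\big(\|x_{t_i}-x_{t_{i-1}}\|_1\big). \tag{1}
$$

Here $x_t$ is the strategy in round $t$, the maximum is over all increasing sequences of rounds, and

$$
\varphi(\delta)=\frac{\delta^2}{\ln\ln(32/\delta)},\qquad \varphi(0)=0 .
$$

Apart from $\gamma$, the first term is the classical bound for exponential weights. The second term credits the learner for oscillations of every size and speed. We also prove that $\varphi$ cannot be replaced by a function of larger order, even in matching pennies.

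In Section 2 we formalize the problem and review earlier work. In Section 3 we introduce GIGA-SM. Section 4 contains the theorems and their proofs, and Section 5 applies them to familiar games.

## 2 Online Learning in Games

In round $t$ the learner picks a strategy $x_t$ from a compact convex set $K$ in a finite-dimensional normed space. It then observes a reward vector $r_t$ and earns $r_t\cdot x_t$. We assume that $K$ has diameter at most $2$. Unless stated otherwise, $r_t$ lies in the unit ball $B$ of the dual norm.

In the *normal-form setting*, $K$ is the set of distributions over $N\ge2$ actions, the norm is $\ell_1$, and $B=[-1,1]^N$. The learner is player one, and $r_t$ lists the expected rewards of its actions against the current strategies of the other players. For $N=2$ this is equivalent to $K=B=[-1,1]$, which is matching pennies.

### 2.1 Evaluation Criteria

The first criterion is regret,

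$$
\mathcal R_T=\max_{u\in K}\sum_{t=1}^T r_t\cdot(u-x_t).
$$

The second is convergence of strategies, which we measure quantitatively. A *gauge* is a nondecreasing function $\chi$ on $[0,2]$ with $\chi(0)=0$. The variation of a trajectory in this gauge is

$$
V^\chi(x_s,\dots,x_T)=\max_{s\le t_0<\dots<t_n\le T}\ \sum_{i=1}^n\chi\big(\|x_{t_i}-x_{t_{i-1}}\|\big).
$$

We call each pair $(t_{i-1},t_i)$ a *move*, and write $V$ for $V^\varphi$. A trajectory with $V\le C$ makes at most $C/\varphi(\delta)$ successive moves of size at least $\delta$. In particular, it converges if $V$ stays bounded as $T\to\infty$. Writing $l=\ln(32/\delta)$, we have $\ln l\ge1$ and $\varphi'(\delta)=2\delta/\ln l+\delta/(l\ln^2 l)$. Hence $\varphi$ is increasing, convex and $5$-Lipschitz.

Bowling's NNR asks for no-regret, together with either negative average regret or convergence of expected reward. Our concern is convergence of strategies, and for this average regret is too coarse a currency. Suppose an opponent in matching pennies plays $r_t=(-1)^k/k$ throughout the $k$th of a series of sufficiently long phases. A no-regret learner must then oscillate, although its average regret tends to zero.

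We therefore work with total regret. For a penalty $F:K^T\to[0,\infty)$, define

$$
\mathrm{Val}_T(F)=\inf_{\text{algorithms}}\ \sup_{r_1,\dots,r_T\in B}\ \big[\mathcal R_T+F(x_1,\dots,x_T)\big].
$$

A bound on $\mathrm{Val}_T(\lambda V)$ is a quantitative form of NNR. Once the variation passes a fixed allowance, regret is negative, and the bound continues to fall linearly in the variation.

### 2.2 Regret Bounds and Movement

We examine three lines of earlier work.

Zinkevich (2003) proved that projected gradient ascent, or GIGA, has regret $O(\sqrt T)$. Bowling (2005) combined it with the "Win or Learn Fast" (WoLF) principle of Bowling and Veloso (2002). The resulting algorithm retains this order of regret, and converges against GIGA in two-player, two-action games. He left open whether it has NNR.

Optimistic algorithms have regret bounds containing a negative multiple of $\eta^{-1}\sum_t\|x_{t+1}-x_t\|^2$, where $\eta$ is the step size (Rakhlin & Sridharan, 2013; Syrgkanis et al., 2015). Yu and Zhao (2026) give a general method for producing such a term. It underlies the convergence results of Hsieh et al. (2021). It also underlies the result closest to NNR that we know: Anagnostides et al. (2022) show that two optimistic learners in a bimatrix game either reach an approximate Nash equilibrium or both attain negative regret. This term sees only consecutive rounds, though. With steps of length $O(\eta)$ and $\eta=1/\sqrt T$, it is $O(\sqrt T)$ no matter how often the learner cycles. The negative term in (1) can be of order $T$ on the same trajectory.

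The third line connects regret with martingales. Minimax duality reduces regret bounds to Bayesian problems (Abernethy et al., 2009), in which it is natural to play the posterior distribution of the best action (Gravin et al., 2016; Lattimore & Szepesvári, 2019). We use this idea, and the case $F=0$ of Theorem 1 is essentially known. Foster et al. (2018) relate data-dependent regret bounds to martingale inequalities for the observed data. Our penalties, and our martingales, concern the learner's own strategies. The gauge $\varphi$ is the one Taylor (1972) identified for Brownian motion, and Vovk (2012) gave Taylor's theorem a trading interpretation. To our knowledge it has not previously appeared as the limit of what a regret bound can subtract.

## 3 GIGA-SM

The algorithm behind (1) comes from the minimax theorem. In Euclidean geometry we can give an explicit one, GIGA with Saturating Momentum.

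For $k\ge1$ let $\varepsilon_k=2^{-k}$ and $\pi_k=1/(k(k+1))$. For each scale $k$ the algorithm keeps a momentum vector $m^k$ and a weight $p_k$, both initially zero. In round $t$ only the scales $k\le k_t=\lceil2\log_2(t+1)\rceil$ are active. Let $P$ be the Euclidean projection onto $K$, and $P_k$ the projection onto the ball of radius $\varepsilon_k$ about the origin. Starting from any $x_1\in K$ and $b_0=b_{-1}=0$, each round has three steps.

$$
\begin{array}{lll}
\text{(i)} & x_{t+1}=P\big(x_t+\eta_tr_t+\tfrac1{24}(b_{t-1}-b_{t-2})\big), & d_t=x_{t+1}-x_t,\\[4pt]
\text{(ii)} & m^k_t=P_k(m^k_{t-1}+d_t), & \ell_{t,k}=m_t^k\cdot d_t,\\[4pt]
\text{(iii)} & p_t=\operatorname*{argmax}_{p\in\mathcal P_t}\ \big[\ell_t\cdot p-D(p,p_{t-1})\big], & b_t=\sum_kp_{t,k}\,m_t^k .
\end{array}
$$

Here $\mathcal P_t$ is the set of nonnegative vectors supported on the active scales with sum at most one, and $D$ is the Bregman divergence of

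$$
g(p)=\sum_k\varepsilon_k^2\big[(p_k+\pi_k)\ln(1+p_k/\pi_k)-p_k\big].
$$

Explicitly, $p_{t,k}=\big((p_{t-1,k}+\pi_k)e^{(\ell_{t,k}-\mu)/\varepsilon_k^2}-\pi_k\big)_+$, for the least $\mu\ge0$ that makes the sum at most one. A round costs one projection onto $K$, $O(\log t)$ vector operations, and one scalar root search.

Step (i) is GIGA with a momentum correction. While $m^k$ is inside its ball, step (ii) copies the learner's last step into it, and the correction speeds the learner up. After a long run in one direction $m^k$ saturates and stops changing. For fixed weights, then, the learner is fast just after it has been forced to turn, and slower while its direction keeps paying. This is a version of the WoLF principle, applied at every scale. Step (iii) shifts weight toward the scales at which the learner is currently moving. Selecting scale $k$ costs about $\varepsilon_k^2\ln k$, which is the source of the iterated logarithm.

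Each ingredient has a precedent. Step (i) has the form of a one-projection optimistic update (Joulani et al., 2017). Step (ii) is the stop operator of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989). The function $g$ is a shifted version of the multi-scale entropy of Bubeck et al. (2017).

## 4 Theoretical Analysis

We begin with arbitrary convex penalties. Throughout, $M=(M_1,\dots,M_{T+1})$ ranges over $K$-valued martingales on finite probability spaces with filtration $(\mathcal F_t)$. Define

$$
\mathrm{Mov}_T=\sup_M\ \mathbb E\sum_{t=1}^T\|M_{t+1}-M_t\|,\qquad
\mathrm{Trk}_T(F)=\sup_M\ \min_y\ \mathbb E\Big[F(y)+\sum_{t=1}^T\|y_t-M_t\|\Big],
$$

where $y$ ranges over $K$-valued processes adapted to $(\mathcal F_t)$. The second quantity is the cost of tracking a martingale while paying the penalty $F$. Neither quantity mentions rewards or opponents.

**Theorem 1** *For every continuous convex $F:K^T\to[0,\infty)$,*

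$$
\max\{\tfrac12\mathrm{Mov}_T,\ \mathrm{Trk}_T(F)\}\ \le\ \mathrm{Val}_T(F)\ \le\ \mathrm{Mov}_T+\mathrm{Trk}_T(F).
$$

*The lower bound also holds, in expectation, for randomized algorithms.*

**Proof.** For the upper bound, the learner tracks the conditional expectation of the best static strategy. For the lower bound, the opponent simulates a martingale and plays the dual solution of the tracking problem.

*Upper bound.* First restrict rewards to a finite $\alpha$-net of $B$. Algorithms then form a finite product of copies of $K$, and for each reward sequence $\mathcal R_T+F$ is continuous and convex in the algorithm. By the minimax theorem it suffices to bound the expected objective against each known distribution over sequences.

Fix such a distribution. Let $\mathcal F_t$ be generated by $r_1,\dots,r_{t-1}$, let $u$ be a best static strategy in hindsight, and let $M_t=\mathbb E[u\mid\mathcal F_t]$. An optimal tracker $y$ for $M$ is adapted, so it defines an algorithm. Since $r_t$ is $\mathcal F_{t+1}$-measurable,

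$$
\mathbb E[\mathcal R_T+F(y)]=\mathbb E\sum_tr_t\cdot(M_{t+1}-M_t)+\mathbb E\Big[F(y)+\sum_tr_t\cdot(M_t-y_t)\Big]\le\mathrm{Mov}_T+\mathrm{Trk}_T(F).
$$

Rounding arbitrary rewards to the net adds at most $2\alpha T$ to the regret. Let $\alpha\to0$.

*Lower bound.* Fix $M$ and write $\|y_t-M_t\|=\max_{r\in B}r\cdot(M_t-y_t)$. By the minimax theorem there is an adapted $B$-valued process $r$ with

$$
\min_y\mathbb E\Big[F(y)+\sum_tr_t\cdot(M_t-y_t)\Big]=\min_y\mathbb E\Big[F(y)+\sum_t\|y_t-M_t\|\Big].
$$

Give these rewards to any deterministic algorithm. Its trajectory $x$ is adapted, and comparing with $u=M_{T+1}$ gives $\mathbb E\mathcal R_T\ge\mathbb E\sum_tr_t\cdot(M_t-x_t)$. So $\mathbb E[\mathcal R_T+F(x)]$ is at least the tracking cost of $M$.

Next, choose $\mathcal F_{t+1}$-measurable $v_t\in B$ with $v_t\cdot(M_{t+1}-M_t)=\|M_{t+1}-M_t\|$, and use the rewards $r_t=(v_t-\mathbb E[v_t\mid\mathcal F_t])/2$. Every algorithm earns zero in expectation, while $M_{T+1}$ earns $\frac12\mathbb E\sum_t\|M_{t+1}-M_t\|$.

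Neither reward distribution depends on the algorithm, so both bounds survive averaging over a random seed. □

Taking $y=M$ shows that any bound on $\mathbb EF(M)$ over martingales yields a regret bound with $F$ subtracted. We apply this to $V$. We first need a way to assign a scale to each move.

**Lemma 1** *For every $\delta\in(0,2]$ there is $k\ge1$ with*

$$
\varphi(\delta)/128\ \le\ \varepsilon_k\delta-4\varepsilon_k^2\big(1+\ln(k+1)\big).
$$

**Proof.** Take the least $k$ with $8\varepsilon_k(1+\ln(k+1))\le\delta$. Then $k\ge2$, and minimality gives $\delta<16\varepsilon_k(1+\ln k)$. The right side is therefore at least $\varepsilon_k\delta/2\ge\delta^2/(32(1+\ln k))$. Since $1+\ln k\le2^{k/2}$, we also have $2^{k/2}<16/\delta$. Hence $k\le3\ln(32/\delta)$, and $1+\ln k\le4\ln\ln(32/\delta)$. □

Suppose that there is a function $\psi:K\to[0,H]$, with $H>0$, which is strongly convex in the sense that

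$$
\mathbb E\psi(Z)-\psi(\mathbb EZ)\ge\tfrac12\mathbb E\|Z-\mathbb EZ\|^2 \tag{2}
$$

for every finitely supported $Z$ in $K$. In the normal-form setting, Pinsker's inequality gives (2) for the shifted negative entropy, with $H=\ln N$. The next lemma refines the stopping-time method used for the variation inequalities of Lépingle (1976) and Pisier and Xu (1988).

**Lemma 2** *Under (2), every $K$-valued martingale satisfies $\mathbb E\,V(M_1,\dots,M_T)\le8704H$.*

**Proof.** We measure time by a clock derived from $\psi$, and show that the martingale rarely makes many quick moves in succession. Let

$$
C_t=\sum_{s<t}\mathbb E[\psi(M_{s+1})-\psi(M_s)\mid\mathcal F_s],\qquad Q_t=\sum_{s<t}\|M_{s+1}-M_s\|^2 .
$$

The clock $C_t$ is nondecreasing and predictable, and $\psi(M_t)-C_t$ is a martingale. So $\mathbb EC_T\le H$. By (2) and optional stopping,

$$
\mathbb E\big[\|M_\tau-M_\sigma\|^2\mid\mathcal F_\sigma\big]\le2\,\mathbb E[C_\tau-C_\sigma\mid\mathcal F_\sigma] \tag{3}
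$$

for stopping times $\sigma\le\tau\le T$. In particular $\mathbb EQ_T\le2H$.

Fix a scale $k$ and write $\varepsilon=\varepsilon_k$. Let $\tau_0=1$, and let $\tau_{j+1}$ be the first $t\in(\tau_j,T]$ with $\|M_t-M_{\tau_j}\|\ge\varepsilon$, or $\infty$ if there is none. Let $J$ be the number of finite $\tau_j$ with $j\ge1$. By (3), $\varepsilon^2\,\mathbb EJ\le2H$.

Set $X_j=1$ if $\tau_{j+1}$ is finite and $C_{\tau_{j+1}}-C_{\tau_j}\le\varepsilon^2/16$, and $X_j=-1$ otherwise. When $\tau_j$ is finite, the last $t\le T$ with $C_t-C_{\tau_j}\le\varepsilon^2/16$ is a stopping time, because the clock is predictable. Apply (3) from $\tau_j$ to the earlier of this time and $\tau_{j+1}$. Markov's inequality gives $\Pr(X_j=1\mid\mathcal F_{\tau_j})\le1/8$, and so

$$
\mathbb E[e^{X_j}\mid\mathcal F_{\tau_j}]\le e/8+1/e<1 .
$$

Let $Z_j=\max_{n\ge0}\sum_{i=j}^{j+n-1}X_i$. The maximal inequality for nonnegative supermartingales gives $\Pr(Z_j\ge z\mid\mathcal F_{\tau_j})\le e^{-z}$. Define the excess $Y_{k,j}=(Z_j-2\ln(k+1))_+$ for $1\le j\le J$, and zero otherwise. Then

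$$
\varepsilon_k^2\,\mathbb E\sum_jY_{k,j}\le\frac{2H}{(k+1)^2}. \tag{4}
$$

Now take a move $(s,t)$ of size $\delta>0$, with the scale $k$ from Lemma 1. Let $\tau_j,\dots,\tau_{j+\nu-1}$ be the stopping times of that scale in $(s,t]$. Each of $M_s$ and $M_t$ is within $\varepsilon$ of the value at the most recent stopping time. Also $\|M_{\tau_i}-M_{\tau_{i-1}}\|\le\varepsilon+\|M_{\tau_i}-M_{\tau_i-1}\|$. Using $\varepsilon a\le\varepsilon^2+a^2/4$ on these one-round increments, we get

$$
\varepsilon\delta\le(2\nu+2)\varepsilon^2+\tfrac14(Q_t-Q_s).
$$

Suppose $\nu\ge1$. Among $X_j,\dots,X_{j+\nu-2}$, at most $16(C_t-C_s)/\varepsilon^2$ equal $-1$, and those equal to $1$ outnumber them by at most $Z_j$. So $\nu-1\le32(C_t-C_s)/\varepsilon^2+Z_j$. By Lemma 1,

$$
\varphi(\delta)/128\le64(C_t-C_s)+\tfrac14(Q_t-Q_s)+2\varepsilon_k^2Y_{k,j}.
$$

If $\nu=0$, the same bound holds without the last term.

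Distinct moves in an increasing sequence of rounds use distinct pairs $(k,j)$. Therefore

$$
V/128\le64C_T+\tfrac14Q_T+2\sum_{k,j}\varepsilon_k^2Y_{k,j}.
$$

By (4), the right side has expectation at most $68H$. □

**Theorem 2** *Let $\lambda>0$ and $T\ge1$.*

*(a) Under (2), there is an algorithm that satisfies, on every reward sequence,*

$$
\mathcal R_T\le\sqrt{2HT}+9000\lambda H-\lambda V(x_1,\dots,x_T).
$$

*(b) In the normal-form setting with rewards in $[0,1]$, suppose the learner draws an action from $x_t$ and observes only that action's reward. There is a randomized algorithm that satisfies, on every fixed reward sequence,*

$$
\mathbb E\mathcal R_T\le\sqrt{2NT}+9000\lambda\ln N-\lambda\,\mathbb EV(x_1,\dots,x_T).
$$

**Proof.** By (2) and Cauchy–Schwarz, $\mathrm{Mov}_T\le\sqrt{2HT}$; for the simplex this is a known bound (Neyman, 2013). Lemma 2 gives $\mathrm{Trk}_T(\lambda V)\le8704\lambda H$. Since $V$ is continuous and convex, Theorem 1 proves (a).

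For (b), first take rewards in $\{0,1\}$, so that there are finitely many sequences. Given a prior over them, Thompson sampling takes $x_t$ to be the posterior distribution of the best action in hindsight. For every such prior its expected regret is at most $\sqrt{2NT}$ (Lattimore & Szepesvári, 2019). Posteriors form a martingale, so Lemma 2 gives $\mathbb EV\le8704\ln N$.

Associate with each algorithm its vector of values $\mathbb E[\mathcal R_T+\lambda V]$, one for each sequence. These vectors form a bounded convex set, since one may choose between algorithms at random before play. The minimax theorem, applied to the closure of this set, gives a single algorithm with the claimed bound. For rewards in $[0,1]$, replace each reward by an independent Bernoulli variable with the same mean. This preserves the learner's expected reward and cannot decrease the expected reward of the best action in hindsight. □

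Inequality (1) is part (a) with $\lambda=\gamma\sqrt{T/\ln N}/9000$. We now show that both its coefficient and its gauge have the best possible order.

**Theorem 3** *The following hold, also in expectation for randomized algorithms.*

*(a) In the normal-form setting, let $n=\lfloor\log_2N\rfloor$. If $10\lambda\le\lfloor T/(n+1)\rfloor$, then $\mathrm{Val}_T(\lambda V)\ge0.8\lambda n$.*

*(b) Let $\chi$ be any gauge with $\chi(\delta)/\varphi(\delta)\to\infty$ as $\delta\to0$. In matching pennies,*

$$
\mathrm{Val}_T(\sqrt T\,V^\chi)\big/\sqrt T\ \to\ \infty .
$$

**Proof.** We slow a martingale down until the cheapest way to track it is to follow it exactly.

Let $\omega$ be a convex $5$-Lipschitz gauge and let $S_0,\dots,S_n$ be a $K$-valued martingale. Form $M$ by holding each $S_j$ for $h=\lfloor T/(n+1)\rfloor$ rounds, and holding $S_n$ until the end. For any trajectory $y$, let $e_j$ be its least distance from $S_j$ during the $j$th block. Then $\sum_t\|y_t-M_t\|\ge h\sum_je_j$. Using the rounds at which these distances are attained, we also have $V^\omega(y)\ge V^\omega(S)-10\sum_je_j$, since each round is an endpoint of at most two moves. Theorem 1 therefore gives

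$$
\mathrm{Val}_T(\lambda V^\omega)\ge\lambda\,\mathbb EV^\omega(S)\qquad\text{whenever }10\lambda\le h. \tag{5}
$$

For (a), let $S_0$ be uniform on $2^n$ actions. At each step, split the support in half and keep a random half. Every step has length one, and $\varphi(1)>0.8$.

For (b), take $\omega(\delta)=\delta^2$. Lewko and Lewko (2015) prove that the first $n$ steps of a simple $\pm1$ random walk satisfy $V^\omega/(2n\ln\ln n)\to1$ almost surely. Let $m=\lfloor T^{1/8}\rfloor$ and $n=m^2$. Let $S$ be a random walk from zero with steps $\pm1/(2m)$, stopped on reaching $\pm1$. By Kolmogorov's inequality, it is stopped within $n$ steps with probability at most $1/4$. So $\mathbb EV^\omega(S)\ge(3/8-o(1))\ln\ln n$.

Put $\Lambda=\ln\ln(32T)$, fix any $\kappa>0$, and take $\lambda=\kappa\sqrt T/\Lambda$. For large $T$, inequality (5) applies and gives

$$
\mathrm{Val}_T(\lambda V^\omega)\ge\kappa\sqrt T/3 .
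$$

It remains to compare the gauges. Choose $\delta_0>0$ with $\chi\ge\kappa\varphi$ on $(0,\delta_0]$.

- If $1/T\le\delta\le\delta_0$, then $\kappa\delta^2/\Lambda\le\kappa\varphi(\delta)\le\chi(\delta)$.
- If $\delta>\delta_0$ and $T$ is large, then $\kappa\delta^2/\Lambda\le4\kappa/\Lambda\le\chi(\delta_0)\le\chi(\delta)$.
- Moves smaller than $1/T$ contribute at most $1/T$ to $V^\omega$ in total.

Thus, for large $T$, every trajectory has $\lambda V^\omega\le\sqrt T\,V^\chi+1$. Hence $\mathrm{Val}_T(\sqrt T\,V^\chi)\ge\kappa\sqrt T/3-1$, and $\kappa$ was arbitrary. □

We turn to GIGA-SM. For the rest of this section norms are Euclidean, and the reward vectors need not lie in $B$. The algorithm needs no horizon, and its constants do not depend on the dimension.

**Theorem 4** *Let $c=1/3072$. For any positive step sizes, any rewards, any $s\le T$ and any $u\in K$, GIGA-SM satisfies*

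$$
\sum_{t=s}^T\eta_tr_t\cdot(u-x_t)\le3+\sum_{t=s}^T\eta_t^2\|r_t\|^2-c\,V(x_s,\dots,x_T). \tag{6}
$$

*If the step sizes are nonincreasing, then for all $1\le t_0<\dots<t_n\le T$,*

$$
\mathcal R_T\le\frac3{\eta_T}+\sum_{t=1}^T\eta_t\|r_t\|^2-c\sum_{i=1}^n\frac{\varphi(\|x_{t_i}-x_{t_{i-1}}\|)}{\eta_{t_{i-1}}}. \tag{7}
$$

*In particular, if $\|r_t\|\le1$ and $\eta_t=1/\sqrt T$, then $\mathcal R_T\le\sqrt T\,(4-cV)$.*

**Proof.** We view $b_t$ as a bet on the learner's own step $d_t$. We show that the bet changes slowly, that its winnings bound the variation, and that these winnings are subtracted from the regret.

*The bet changes slowly.* Optimality in step (iii) gives, for all $q\in\mathcal P_t$,

$$
\ell_t\cdot(q-p_t)\le\big(\nabla g(p_t)-\nabla g(p_{t-1})\big)\cdot(q-p_t). \tag{8}
$$

Let $|v|_\varepsilon=\sum_k\varepsilon_k|v_k|$. Since $\sum_k(p_k+\pi_k)\le2$, Cauchy–Schwarz gives

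$$
v^\top\nabla^2g(p)\,v=\sum_k\frac{\varepsilon_k^2v_k^2}{p_k+\pi_k}\ge\tfrac12|v|_\varepsilon^2 .
$$

Take $q=p_{t-1}$ in (8) and use $|\ell_{t,k}|\le\varepsilon_k\|d_t\|$. This yields $|p_t-p_{t-1}|_\varepsilon\le2\|d_t\|$. Also $\|m_t^k-m_{t-1}^k\|\le\|d_t\|$ and $\|m_t^k\|\le\varepsilon_k$. Hence

$$
\|b_t-b_{t-1}\|\le3\|d_t\|,\qquad\|b_t\|\le\tfrac12. \tag{9}
$$

*The winnings bound the variation.* Let

$$
G(p)=\nabla g(p)\cdot p-g(p)=\sum_k\varepsilon_k^2\big[p_k-\pi_k\ln(1+p_k/\pi_k)\big]\in[0,\tfrac14].
$$

We have $(\nabla g(p_t)-\nabla g(p_{t-1}))\cdot p_t=G(p_t)-G(p_{t-1})+D(p_t,p_{t-1})$. Since $b_t\cdot d_t=\ell_t\cdot p_t$, inequality (8) implies

$$
b_t\cdot d_t\ge q\cdot\big(\ell_t-\nabla g(p_t)+\nabla g(p_{t-1})\big)+G(p_t)-G(p_{t-1}). \tag{10}
$$

Fix $s\le t_0<\dots<t_n\le T$, and give each nonzero move its scale from Lemma 1. Consider a move of size $\delta$ whose scale $k$ is active at its start, and let $I=[t_{i-1},t_i)$. For $t\in I$ and $\|v\|\le\varepsilon_k$, the projection in step (ii) gives

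$$
d_t\cdot(v-m_t^k)\le\tfrac12\|v-m_{t-1}^k\|^2-\tfrac12\|v-m_t^k\|^2 .
$$

Take $v$ of length $\varepsilon_k$ in the direction of the move. Summing gives $\sum_{t\in I}\ell_{t,k}\ge\varepsilon_k\delta-2\varepsilon_k^2$. Moreover, $0\le\partial_kg\le2\varepsilon_k^2\ln(k+1)$. So if $q$ is the $k$th unit vector, the first term on the right of (10) sums over $I$ to at least $\varphi(\delta)/128$.

In all other rounds take $q=0$. A move whose scale is inactive at its start has $\varphi(\delta)/128\le2\varepsilon_k\le(t_{i-1}+1)^{-2}$, and these terms total less than $3/4$. The terms in $G$ telescope to at least $-1/4$. Therefore

$$
\sum_{t=s}^Tb_t\cdot d_t\ge\tfrac1{128}V(x_s,\dots,x_T)-1. \tag{11}
$$

*The winnings are subtracted from the regret.* With $d_0=0$, use the potential

$$
\Phi_t=\tfrac12\|u-x_t\|^2+\tfrac1{24}\,b_{t-2}\cdot(u-x_t)+\tfrac1{16}\|d_{t-1}\|^2 .
$$

The projection in step (i) gives

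$$
\begin{aligned}
\eta_tr_t\cdot(u-x_{t+1})\le{}&\big(d_t-\tfrac1{24}(b_{t-1}-b_{t-2})\big)\cdot(u-x_{t+1})\\
={}&\tfrac12\|u-x_t\|^2-\tfrac12\|u-x_{t+1}\|^2-\tfrac12\|d_t\|^2\\
&+\tfrac1{24}\big[b_{t-2}\cdot(u-x_t)-b_{t-1}\cdot(u-x_{t+1})-b_{t-2}\cdot d_t\big].
\end{aligned}
$$

Next, $\eta_tr_t\cdot d_t\le\eta_t^2\|r_t\|^2+\frac14\|d_t\|^2$, and (9) gives

$$
\tfrac1{24}(b_t-b_{t-2})\cdot d_t\le\tfrac3{16}\|d_t\|^2+\tfrac1{16}\|d_{t-1}\|^2 .
$$

Combining the three inequalities,

$$
\eta_tr_t\cdot(u-x_t)\le\Phi_t-\Phi_{t+1}+\eta_t^2\|r_t\|^2-\tfrac1{24}\,b_t\cdot d_t .
$$

Since $\Phi_s-\Phi_{T+1}\le7/3$, summing and applying (11) proves (6).

For (7), multiply (6) by $1/\eta_s-1/\eta_{s-1}\ge0$, with $1/\eta_0=0$, and sum over $s=1,\dots,T$. The move $(t_{i-1},t_i)$ is counted for every $s\le t_{i-1}$, and so receives total weight $1/\eta_{t_{i-1}}$. □

Lastly, we draw the consequences for convergence in a finite game with any number of players. Fix $\eta_t=t^{-\alpha}$ with $1/2<\alpha<1$, and define a player's weighted regret by

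$$
\mathcal W_T=\max_u\sum_{t=1}^T\eta_tr_t\cdot(u-x_t).
$$

This is bounded above for GIGA-SM by (6), and for GIGA with these step sizes by Zinkevich's argument. By summation by parts, it is also bounded above for any player with regret $O(t^\beta)$, where $\beta<\alpha$.

A *coarse correlated equilibrium* is a distribution over joint actions from which no player gains by switching to a fixed action. We call it *strict for a player* if every such switch strictly lowers that player's reward.

**Theorem 5** *Let player one use GIGA-SM with these step sizes in a finite game.*

*(a) Against any opponents, $\mathcal R_T\le O(T^\alpha)$, and either $x_t$ converges or $\mathcal W_T\to-\infty$.*

*(b) If no coarse correlated equilibrium is strict for player one, then $x_t$ converges against all opponents whose weighted regrets are bounded above.*

**Proof.** The regret bound follows from (7). If $x_t$ does not converge, then for some $\delta>0$ it makes infinitely many successive moves of size at least $\delta$. So $V\to\infty$, and since $\sum_t\eta_t^2<\infty$, inequality (6) proves (a).

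For (b) we use a one-player form of the duality between strict equilibria and the Minty condition (see Anagnostides et al., 2025). Let $\rho_{j,a}(\mathbf a)$ be player $j$'s gain from switching to action $a$ at the joint action $\mathbf a$. Minimize $z$ over distributions on joint actions, subject to $\mathbb E\rho_{1,a}\le z$ for all $a$, and $\mathbb E\rho_{j,a}\le0$ for all $j\ne1$ and all $a$. A Nash equilibrium attains $z=0$, and by assumption nothing attains less.

Linear programming duality gives $w_{j,a}\ge0$ with $\sum_aw_{1,a}=1$ and $\sum_{j,a}w_{j,a}\rho_{j,a}(\mathbf a)\ge0$ for every $\mathbf a$. Take expectations under the strategies of round $t$, multiply by $\eta_t$, and sum. This gives

$$
\mathcal W_T^1\ge-\sum_{j\ne1}\sum_aw_{j,a}\,\mathcal W_T^j,
$$

where $\mathcal W^j_T$ is player $j$'s weighted regret. The right side is bounded below, so (a) implies convergence. □

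## 5 Analysis of Example Games

We now apply the theorems to the kinds of games that motivated NNR.

**Two-Player, Two-Action Games.** Let two GIGA players with step size $\eta=1/\sqrt T$ play matching pennies on $[-1,1]^2$, starting at distance $1/2$ from the equilibrium. Each round rotates the joint strategy by $\arctan\eta$ and scales it by $\sqrt{1+\eta^2}$. The radius stays below $\sqrt e/2<1$, so no projection occurs. The players complete $\Theta(\sqrt T)$ orbits, and $V=\Omega(\sqrt T)$.

Now let player one switch to GIGA-SM. In a zero-sum game the two regrets have a nonnegative sum. GIGA's regret is $O(\sqrt T)$, so Theorem 4 gives $V=O(1)$ for player one.

**Zero-Sum Games.** The same argument applies in every zero-sum game and uses nothing about the opponent's update rule. Let player one use the algorithm in (1) with $\gamma=1$, against any opponent with regret at most $C\sqrt{T\ln N}$. Then, for all $\delta$ at once, player one makes at most

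$$
9000\,(C+3)\ln N\cdot\frac{\ln\ln(32/\delta)}{\delta^2}
$$

successive moves of size at least $\delta$. This bound does not depend on $T$.

No coarse correlated equilibrium of a zero-sum game is strict for either player. So two GIGA-SM learners with the step sizes of Theorem 5 both converge. The limit is a Nash equilibrium, since a profitable deviation from it would drive a weighted regret to $+\infty$. This is the consequence Bowling expected of NNR.

**Problem Games.** Consider Shapley's game, in the form of rock-paper-scissors with reward one for a win and zero otherwise. The uniform distribution on the six outcomes without a tie pays each player $1/2$, while every fixed action pays $1/3$. Theorem 5(b) therefore does not apply, but Theorem 4 still does. Take $\eta_t=1/\sqrt t$, and suppose the learner cycles at the usual pace of gradient play, making at least $a\sqrt T$ successive moves of size at least $\delta$ in $[T/2,T]$. Then (7) gives

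$$
\mathcal R_T/T\le-c\,a\,\varphi(\delta)/\sqrt2+O(1/\sqrt T).
$$

Such cycling thus forces negative average regret, whatever the opponent is doing.

## 6 Conclusion

We characterized the cost of adding a convex penalty on the learner's trajectory to its regret: up to a constant factor, it is the ordinary minimax regret plus the cost of tracking a martingale. From this we obtained the optimal exchange rate between movement and negative regret, which is Taylor's gauge $\delta^2/\ln\ln(1/\delta)$. We also introduced GIGA-SM, which attains this gauge efficiently.

These results give quantitative and weighted forms of NNR. They do not establish Bowling's original condition on expected rewards and average regret. The numerical constants are not optimized, and the algorithms of Theorem 2 are not efficient. Finding efficient versions for the $\ell_1$ geometry and for bandit feedback remains open.
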